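# Learning Mixtures of Ising Models on Almost All Vertices in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structure learning for mixtures of $k$ Ising models on $n$ vertices, where each component has its own unknown graph. Previous algorithms need algebraic nondegeneracy conditions, and their running time has $k$ in the exponent of $n$ in the worst case. Some assumption is necessary for complete recovery, since the components need not be identifiable.

We show that the obstacles to recovery are confined to a small set of vertices. Consider any mixture of bounded-width Ising models with weights at least $1/\mathrm{poly}(k)$. Using $\mathrm{poly}(k)\log n$ samples and $\mathrm{poly}(k)\cdot\widetilde O(n^4)$ time, our algorithm recovers the couplings of every component at all but $\mathrm{poly}(k)$ vertices. The number of exceptions does not depend on $n$, and we need no rank, separation, degree or high-temperature condition. The guarantee for one component holds even if the rest of the distribution is arbitrary. If every two components differ at $\mathrm{poly}(k)$ vertices, we recover the couplings at all vertices. Finally, no polynomial-time statistical query algorithm can reduce either the number of exceptions or the separation to $k^{o(1)}$.

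Our approach adapts the partial matrix completion framework of Kelner, Li, Liu, Sidford and Tian.

## 1 Introduction

Recovering the dependency graph of a distribution from samples is a basic problem in machine learning and statistics. Its canonical discrete instance is the Ising model

$$P(x)\propto\exp\left(\tfrac12x^\top\mathbf Jx+h^\top x\right),\qquad x\in\{\pm1\}^n,$$

where the coupling matrix $\mathbf J$ is symmetric with zero diagonal. The model has *width* $\lambda$ if $|h_i|+\sum_j|\mathbf J_{ij}|\le\lambda$ for all $i$. For constant width, $O(\log n)$ samples and $\widetilde O(n^2)$ time suffice to estimate all couplings to constant accuracy, even at low temperature [Bre15, VMLC16, KM17, WSD19].

These results assume that all samples come from one model. Data pooled from $k$ unlabeled populations, each with its own network, instead follow a mixture $D=\sum_{a\in[k]}w_aP_a$ [MJ00, AHHK12]. Bresler [Bre15] raised structure learning with latent variables as an open problem. Mixtures are the case of a single latent variable that may change every parameter.

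**Structural assumptions.** Some mixtures cannot be learned. Take two components with no external field and a single edge, with coupling $+1$ in the first and $-1$ in the second. Their equal mixture is the uniform distribution, wherever the edge lies. Computational obstacles also appear, even for mixtures of product distributions [FOS08, CM19].

The closest earlier work, by Anandkumar, Hsu, Huang and Kakade [AHHK12], excludes such examples by assumption. It requires rank conditions on certain joint probability matrices, and a vertex that is isolated in every component. It also requires an alphabet larger than $k$, which its authors suggest simulating by grouping vertices.

**Performance of existing algorithms.** The algorithm of [AHHK12] searches for vertex separators in the union of the $k$ graphs. For components of degree $d$, the separators may have size $kd$, so the search takes $n^{O(kd)}$ time. Clustering the samples by low-order moments, as one does for Gaussian mixtures, runs into a different difficulty. At low temperature, these statistics need not concentrate even within one component.

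This leaves two questions.

1. What can be learned in $\mathrm{poly}(n,k)$ time if the components are only assumed to have bounded width?
2. How different must the components be for complete recovery in $\mathrm{poly}(n,k)$ time?

### 1.1 Our results

In the informal statements, the width, the accuracy $\epsilon$ and the failure probability are constants. The formal bounds are polynomial in $e^\lambda$, $1/\epsilon$ and the inverse failure probability. We say $\widehat{\mathbf J}$ is *$\epsilon$-correct at vertex $i$* for $\mathbf J$ if $|\widehat{\mathbf J}_{ij}-\mathbf J_{ij}|\le\epsilon$ for all $j$. If nonzero couplings have magnitude at least $3\epsilon$, thresholding such a row gives the exact neighborhood of $i$.

**Partial recovery without structure.** Our answer to Question 1 is that every component can be learned at almost every vertex.

**Theorem 1** (informal, see Theorem 4). *Let $D=wP+(1-w)Q$, where $w\ge\alpha$, $P$ is a bounded-width Ising model, and $Q$ is arbitrary. There is an algorithm that takes $\mathrm{poly}(1/\alpha)\log n$ samples from $D$, runs in time $\mathrm{poly}(1/\alpha)\cdot\widetilde O(n^4)$, and outputs at most $8/\alpha$ matrices. With probability $0.99$, one of them is $\epsilon$-correct for the couplings of $P$ at all but $\mathrm{poly}(1/\alpha)$ vertices.*

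For a mixture with weights at least $\alpha=1/\mathrm{poly}(k)$, a single run recovers all components outside $\mathrm{poly}(k)$ vertices. In particular, with equal weights, $k$ can be as large as $n^{\Omega(1)}$ while we still recover 99% of the neighborhoods of every component. Since $Q$ is arbitrary, Theorem 1 is also a list-decoding guarantee in the sense of [CSV17], for outliers drawn independently from a fixed distribution.

**Complete recovery under separation.** To recover the remaining vertices, it suffices that the components differ in enough places.

**Definition 1.** A mixture is *$(m,\kappa)$-separated* if, for all $a\ne b$, at least $m$ vertices $i$ satisfy $\max_j|\mathbf J^a_{ij}-\mathbf J^b_{ij}|\ge\kappa$.

**Theorem 2** (informal, see Theorem 5). *Suppose a mixture of $k$ bounded-width Ising models has weights at least $1/\mathrm{poly}(k)$ and is $(m,3\epsilon)$-separated for a sufficiently large $m=\mathrm{poly}(k)$. Then all weights and all couplings can be estimated to within $\epsilon$, from $\mathrm{poly}(k)\log n$ samples and in time $\mathrm{poly}(k)\cdot\widetilde O(n^4)$.*

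The required separation does not grow with $n$, and the algorithm is not told where the components differ.

**Polynomially many vertices are necessary.** Our last result complements both theorems in the statistical query (SQ) model [Kea98].

**Theorem 3** (informal, see Theorem 6). *No SQ algorithm with $\mathrm{poly}(n,k)$ queries of tolerance $1/\mathrm{poly}(n,k)$ achieves Theorem 1 for equal-weight mixtures with $k^{o(1)}$ exceptional vertices. No such algorithm achieves Theorem 2 with $m=k^{o(1)}$.*

Thus polynomial separation suffices for Question 2, and for SQ algorithms subpolynomial separation does not. We know of no earlier guarantee like Theorem 1, even for two components.

| Work | Model | Further assumptions | Time | Output |
|---|---|---|---|---|
| [KM17, WSD19] | one Ising model | bounded width | $\widetilde O(n^2)$ | all couplings |
| [DKSS21] | one Ising model, few outliers | Dobrushin's condition | $\mathrm{poly}(n)$ | all couplings |
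| [CM19] | $k$ product distributions | none | $n^{O(k^2)}$ for fixed $k$ | density |
| [AHHK12] | $k$ models of degree $d$ | rank conditions, isolated vertex | $n^{O(kd)}$ | union graph, component marginals |
| Theorem 1 | $k$ Ising models | bounded width | $\mathrm{poly}(k)\widetilde O(n^4)$ | couplings outside $\mathrm{poly}(k)$ vertices |
| Theorem 2 | $k$ Ising models | bounded width, separation | $\mathrm{poly}(k)\widetilde O(n^4)$ | all couplings and weights |

Our polynomials in $k$ have large degree, which we have not tried to optimize. We estimate couplings and weights, and make no claim about density estimation.

### 1.2 Related work

**Partial matrix completion.** Kelner, Li, Liu, Sidford and Tian [KLL+23] showed that any low-rank matrix can be completed on 99% of its rows and columns, with no incoherence assumption. A central idea of their work is that errors localize. They drop rows and columns until the error matrix is sparse, and observe that a sparse low-rank matrix is supported on few rows and columns [KLL+23, Sections 4.1–4.2]. Regularity is needed only to repair the part that was given up. We take from them this principle and the order of the argument: partial recovery first, then repair.

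**Latent variables and outliers.** Learning Markov random fields with hidden vertices is hard in general [BMV08]. For restricted Boltzmann machines, there are algorithms under ferromagnetism or norm bounds on the hidden units [BKM19, GKK20]. Sparse plus low-rank methods recover one conditional graph under incoherence conditions [CPW12, NG19]. In those models, the hidden variables do not change the couplings among the observed variables. Mixtures of exponential families are studied in [SS26]. Work on robust Ising estimation treats a small fraction of outliers [PSBR20, DKSS21].

**Techniques.** We also use the following known ideas.

- Correcting a predictor whenever its residual correlates with a test function is the basic step of multicalibration [HKRR18]. Testing against a link function of the predictor itself appears in [GHK+23].
- Random subsets of vertices were used to weaken interactions in [DDDK21].
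- Our clustering step is a coordinatewise relative of the multifilter [DKS18].
- Our lower bound uses the standard moment-matching method with linear codes. A Gaussian analogue appears in [DKPZ23].

### 1.3 Overview of approach

**Localizing errors.** Fix a component $P$ of weight at least $\alpha$. For each vertex $i$, we maintain a prediction $g_i$ of $x_i$ from other coordinates, with residual $r_i=x_i-g_i$. If $g_i$ is inaccurate on $P$, then $r_i$ times a simple multiplier has a noticeable mean $b_i$ under $P$.

We cannot estimate $b_i$, because we do not know which samples come from $P$. However, we can estimate the second-moment matrix of these products under $D$, and it dominates the rank-one matrix $\alpha bb^\top$. So once the large entries of this matrix are sparse, only a few $b_i$ can be large. This is our analogue of the localization in [KLL+23].

**Making the matrix sparse.** A large entry $(i,j)$ means that $r_j$ helps to predict $x_i$. Using it lowers the squared error of $g_i$ under $D$, which can happen only a bounded number of times.

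The danger is feedback. If $i$ and $j$ use each other's residuals, then $g_i$ can read $x_i$. We prevent this by dropping vertices. In each round, a small random set of vertices stops learning, and only their residuals are offered to the others. A row with many large entries is likely to meet this set. Repeating the process and taking medians removes the effect of the random drops.

**From predictors to matrices.** The result is one family of predictors that is accurate on every component at once, outside few vertices. Hence their discrete derivatives at a single sample form a noisy copy of the coupling matrix that generated it. We cluster these copies. Under separation, the clusters are nearly pure, and logistic regression within each cluster repairs the exceptional vertices.

## 2 Preliminaries

**General notation.** We assume $n\ge2$ and $\lambda\ge1$. Arithmetic and elementary functions have unit cost. We write $\widehat{\mathbb E}_S$ for the average over a sample $S$, and $\mathrm{clip}_b$ for projection onto $[-b,b]$. For $g\in[-1,1]$, let

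$$\mathrm{lift}(g):=\tanh^{-1}\left(\mathrm{clip}_{\tanh\lambda}(g)\right)\in[-\lambda,\lambda].$$

For $u:\{\pm1\}^n\to\mathbb R$, let $\partial_ju(x):=\frac12\left(u(x^{j\to+1})-u(x^{j\to-1})\right)$, where $x^{j\to\pm1}$ is $x$ with coordinate $j$ set to $\pm1$.

**Components and predictors.** A width-$\lambda$ Ising model $P$ is an *$\alpha$-component* of $D$ if $D(x)\ge\alpha P(x)$ for all $x$. Its *local fields* are $a_i(x):=h_i+\sum_j\mathbf J_{ij}x_j$. They satisfy $|a_i|\le\lambda$ and $\partial_ja_i=\mathbf J_{ij}$.

A *predictor* for vertex $i$ is a function $f:\{\pm1\}^n\to[-\lambda,\lambda]$ that does not depend on $x_i$. Its error is $\mathrm{err}_i(f):=\mathbb E_P[(f-a_i)^2]$.

**Lemma 1.** *Let $P$ have width $\lambda$.*

1. *If $u$ does not depend on $x_i$, then $\mathbb E_P[x_iu]=\mathbb E_P[\tanh(a_i)u]$.*
2. *For all $u$ and $j$, $\mathbb E_P[(\partial_ju)^2]\le e^{2\lambda}\mathbb E_P[u^2]$.*
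3. *If $|a|\le\lambda$, $|g|\le1$ and $f=\mathrm{lift}(g)$, then $(\tanh a-g)(a-f)\ge e^{-2\lambda}(a-f)^2$.*

*Proof.* Given the other coordinates, $x_i$ has mean $\tanh a_i$. This proves the first claim.

Given the other coordinates, each value of $x_j$ has probability at least $(1+e^{2\lambda})^{-1}\ge\frac12e^{-2\lambda}$. The second claim follows because $(\partial_ju)^2\le\frac12\left(u(x^{j\to+1})^2+u(x^{j\to-1})^2\right)$.

On $[-\lambda,\lambda]$ we have $\tanh'\ge e^{-2\lambda}$, so $(\tanh a-\tanh f)(a-f)\ge e^{-2\lambda}(a-f)^2$. It remains to check that $(\tanh f-g)(a-f)\ge0$. If $|g|\le\tanh\lambda$, the first factor is zero. If $g>\tanh\lambda$, then $f=\lambda$ and both factors are nonpositive. The last case is symmetric. ∎

**Standard tools.** We use Hoeffding's inequality and the following two facts.

**Fact 1** (Caro–Wei, see [AS16]). *A graph with degrees $d_i$ has an independent set of size at least $\sum_i\frac1{d_i+1}$.*

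For a fixed vertex $i$ and $v\in\mathbb R^n$, define

$$u_v(x):=v_i+\sum_{j\ne i}v_jx_j,\qquad \ell_v(x):=\log\left(1+e^{-2x_iu_v(x)}\right).$$

If $\|v\|_1\le\lambda$, then $\ell_v$ takes values in $[0,3\lambda]$.

**Fact 2** ([SB14, Chapter 26]). *Let $S$ consist of independent samples from $P$. For a universal constant $c_0$, with probability at least $1-\delta$,*

$$\sup_{\|v\|_1\le\lambda}\left|\widehat{\mathbb E}_S\ell_v-\mathbb E_P\ell_v\right|\le c_0\lambda\sqrt{\log(2n/\delta)/|S|}.$$

## 3 Partial recovery of local fields

This section gives our main subroutine. For $\alpha,\Delta\in(0,1)$, we set

$$\gamma:=\frac{e^{-2\lambda}\Delta}{4\lambda},\quad\eta:=\frac{\alpha\gamma^2}2,\quad T:=\left\lfloor\frac{16}{\eta^2}\right\rfloor+1,\quad q:=\frac1{20T},\quad G:=\left\lceil\frac{20}\gamma\right\rceil,\quad m_0:=\frac{80GT}{q\eta}.\tag{3.1}$$

All of these quantities and their inverses are at most $\mathrm{poly}(e^\lambda/(\alpha\Delta))$. None depends on $n$.

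**Proposition 1.** *Let $P$ be an $\alpha$-component of $D$, and let $\delta\in(0,1)$. Algorithm 2 returns predictors $f_1,\dots,f_n$ such that, with probability at least $1-\delta$, all but $m_0$ vertices satisfy $\mathrm{err}_i(f_i)\le4\Delta$.*

*Up to factors of $\mathrm{poly}(e^\lambda/(\alpha\Delta))$, it uses $\log(n/\delta)$ samples and $n^4\log^2(n/\delta)$ time, and all $n$ predictors can be evaluated at a point in $n\log(n/\delta)$ time.*

Section 3.1 shows that sparse correlations force the errors onto few vertices. Section 3.2 gives the iteration that exploits this, and Section 3.3 proves the proposition. The component $P$ appears only in the analysis.

### 3.1 Localizing errors

Fix $U\subseteq[n]$. Call $i\in U$ *weakly coupled* if $\sum_{j\in U}|\mathbf J_{ij}|\le\lambda\gamma$. Given $g_i:\{\pm1\}^n\to[-1,1]$, define its residual and its set of *multipliers* by

$$r_i:=x_i-g_i,\qquad\Phi_i:=\{\pm1\}\cup\{\pm x_j:j\notin U\}\cup\{\pm\mathrm{lift}(g_i)/\lambda\}.$$

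Residuals are bounded by 2 in absolute value, and multipliers by 1.

**Lemma 2.** *Suppose $i\in U$ is weakly coupled, $g_i$ does not depend on $x_i$, and $\mathrm{err}_i(\mathrm{lift}(g_i))>\Delta$. Then some $\phi\in\Phi_i$ has $\mathbb E_P[r_i\phi]\ge\gamma$.*

*Proof.* Let $f=\mathrm{lift}(g_i)$. By parts 1 and 3 of Lemma 1,

$$\mathbb E_P[r_i(a_i-f)]=\mathbb E_P[(\tanh a_i-g_i)(a_i-f)]\ge e^{-2\lambda}\Delta=4\lambda\gamma.$$

The term $\sum_{j\in U}\mathbf J_{ij}x_j$ of $a_i$ contributes at most $2\lambda\gamma$ to the left side. The rest of $a_i-f$ is a nonnegative combination of multipliers, with coefficients summing to at most $2\lambda$. One of these multipliers satisfies the claim. ∎

The next lemma is the localization step. It implies that if every row has at most $s$ large off-diagonal entries, then there are at most $4(s+1)/\eta$ rows.

**Lemma 3.** *Let $\{\rho_i\}_{i\in W}$ be functions with $|\rho_i|\le2$ and $b_i:=\mathbb E_P\rho_i\ge\gamma$. Let $\mathbf K_{ij}:=\mathbb E_D[\rho_i\rho_j]$, and let $d_i$ count the $j\ne i$ with $\mathbf K_{ij}\ge\eta$. Then*

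$$\sum_{i\in W}\frac1{d_i+1}\le\frac4\eta.$$

*Proof.* For any $y\in\mathbb R^W$,

$$y^\top\mathbf Ky=\mathbb E_D\Big[\Big(\sum_iy_i\rho_i\Big)^2\Big]\ge\alpha\,\mathbb E_P\Big[\Big(\sum_iy_i\rho_i\Big)^2\Big]\ge\alpha(b^\top y)^2.$$

Join distinct $i,j$ by an edge when $\mathbf K_{ij}\ge\eta$, and let $y$ be the indicator of an independent set of size $s$. Then

$$2\eta s^2=\alpha\gamma^2s^2\le y^\top\mathbf Ky\le4s+\eta s^2,$$

so $s\le4/\eta$. Now apply Fact 1. ∎

### 3.2 Sparsifying correlations

In the following procedure, $r_i$ and $\Phi_i$ always refer to the current $g_i$. Ties are broken in a fixed order.

> **Algorithm 1:** $\mathsf{Decorrelate}(U,S_1,\dots,S_T)$
>
> 1. Set $A_1\leftarrow U$, and $g_i\leftarrow0$ for all $i\in U$.
> 2. For $t=1,\dots,T$:
>    - Form $V_t$ by including each vertex of $A_t$ independently with probability $q$. These vertices are *dropped*.
>    - For each $i\in A_t\setminus V_t$, consider all functions $\psi=\phi\phi'r_j$ with $j\in V_t$, $\phi\in\Phi_i$ and $\phi'\in\Phi_j$. If one has $\widehat{\mathbb E}_{S_t}[r_i\psi]\ge\frac34\eta$, choose one such $\psi$ and update $g_i\leftarrow\mathrm{clip}_1(g_i+\frac\eta8\psi)$. Otherwise $i$ *retires*.
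>    - Let $A_{t+1}$ be the set of vertices updated in this round.
> 3. Return $\mathrm{lift}(g_i)$ for each $i\in U$.

We call a run *accurate* if every empirical mean it considers is within $\eta/4$ of the corresponding expectation under $D$.

**Lemma 4.** *At all times, $g_i$ does not depend on $x_i$. In an accurate run, every vertex of $U$ is dropped or retires.*

*Proof.* We show by induction that at the start of round $t$, no $g_i$ with $i\in A_t$ depends on any coordinate in $A_t$. This is clear for $t=1$. Given the claim for $t$, the multipliers used in round $t$ do not depend on coordinates in $A_t$. For $j\in V_t$, the only such coordinate on which $r_j$ depends is $x_j$. Since $A_{t+1}\subseteq A_t\setminus V_t$, the claim holds for $t+1$. A vertex that leaves the active set is never changed again, so the first statement follows.

In an accurate run, each update has $\mathbb E_D[r_i\psi]\ge\eta/2$ and $|\psi|\le2$. Clipping cannot increase the distance to $x_i\in\{\pm1\}$. The new value of $\mathbb E_D[r_i^2]$ is therefore at most

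$$\mathbb E_D\Big[\Big(r_i-\frac\eta8\psi\Big)^2\Big]\le\mathbb E_D[r_i^2]-\frac{\eta^2}8+\frac{\eta^2}{16}=\mathbb E_D[r_i^2]-\frac{\eta^2}{16}.$$

Initially $\mathbb E_D[r_i^2]=1$, so no vertex is updated $T$ times. ∎

We now bound the number of vertices that retire while still inaccurate. Let $W_t$ be the set of weakly coupled $i\in A_t$ with $\mathrm{err}_i(\mathrm{lift}(g_i))>\Delta$ at the start of round $t$. For $i\in W_t$, let $\phi_i$ be the first multiplier satisfying Lemma 2, and put $\rho_i=r_i\phi_i$. Let $H_t$ be the graph on $W_t$ that joins distinct $i,j$ when $\mathbb E_D[\rho_i\rho_j]\ge\eta$.

A vertex $i$ is *stranded* if, for some $t$, it lies in $W_t$ and $V_t$ contains neither $i$ nor any neighbor of $i$ in $H_t$.

**Lemma 5.** *For any fixed $U$ and $S_1,\dots,S_T$, the expected number of stranded vertices is at most $4T/(q\eta)$. In an accurate run, every weakly coupled vertex that is neither dropped nor stranded receives a predictor with error at most $\Delta$.*

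*Proof.* The graph $H_t$ is determined before $V_t$ is drawn. Let $d_i$ be its degrees. By Lemma 3, the conditional expected number of vertices stranded in round $t$ is

$$\sum_{i\in W_t}(1-q)^{d_i+1}\le\sum_{i\in W_t}\frac1{q(d_i+1)}\le\frac4{q\eta}.$$

Summing over $t$ gives the first claim. Note that this does not use accuracy.

For the second claim, such a vertex $i$ retires in some round $t$, by Lemma 4. Suppose its error exceeds $\Delta$, so that $i\in W_t$. Since $i$ is not stranded and $i\notin V_t$, it has a neighbor $j\in V_t$. Then $\psi=\phi_i\phi_jr_j$ has $\mathbb E_D[r_i\psi]\ge\eta$, and its empirical mean is at least $\frac34\eta$. So $i$ would have been updated, a contradiction. ∎

### 3.3 Proof of Proposition 1

> **Algorithm 2:** $\mathsf{LearnFields}(\lambda,\alpha,\Delta,\delta)$
>
> 1. Set $R\leftarrow\lceil50\log(2n/\delta)\rceil$ and $N_0\leftarrow\lceil512\eta^{-2}\log(4RTn^2(2n+4)^2/\delta)\rceil$.
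> 2. Draw independent batches $S_1,\dots,S_T$, each of $N_0$ samples from $D$.
> 3. For $z=1,\dots,R$, color the vertices independently and uniformly with $G$ colors. Run $\mathsf{Decorrelate}(U,S_1,\dots,S_T)$ on each color class $U$, with fresh coins. Let $f_i^z$ be the predictor returned for $i$.
> 4. Return $f_i(x):=\mathrm{median}_{z\in[R]}f_i^z(x)$ for each $i$.

*Proof of Proposition 1.* We first show that all runs are accurate. The functions averaged over $S_t$ are bounded by 4. They are determined by the coins and the earlier batches, so they are independent of $S_t$. By Hoeffding's inequality, each average is off by more than $\eta/4$ with probability at most $2e^{-N_0\eta^2/512}$. There are at most $RTn^2(2n+4)^2$ averages in total. Hence all runs are accurate with probability at least $1-\delta/2$.

Next, condition on the batches, but not on accuracy. The $R$ repetitions are now independent and identically distributed. Let $p_i$ be the probability that $i$ is stranded in one repetition. Lemma 5 gives $\sum_ip_i\le4GT/(q\eta)$. Therefore $B:=\{i:p_i>\frac1{20}\}$ has size at most $m_0$.

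Fix $i\notin B$. In one repetition, each of the following events has probability at most $\frac1{20}$.

- Vertex $i$ is stranded, by the definition of $B$.
- Vertex $i$ is dropped, since $Tq=\frac1{20}$.
- Vertex $i$ is not weakly coupled in its color class $U$. This follows from Markov's inequality, since $\mathbb E\sum_{j\in U}|\mathbf J_{ij}|\le\lambda/G\le\lambda\gamma/20$.

By Hoeffding's inequality, at least $3R/4$ repetitions avoid all three events, except with probability $e^{-R/50}\le\delta/(2n)$. Take a union bound over $i\notin B$ and the accuracy event, and apply Lemma 5. With probability at least $1-\delta$, every $i\notin B$ has a set $Z_i$ of at least $3R/4$ repetitions in which $\mathrm{err}_i(f_i^z)\le\Delta$.

At any point $x$, at least $R/2$ of the values $f_i^z(x)$ are at least as far from $a_i(x)$ as their median is. At least $R/4$ of these have $z\in Z_i$. Hence

$$(f_i-a_i)^2\le\frac4R\sum_{z\in Z_i}(f_i^z-a_i)^2,$$

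and taking expectations under $P$ gives $\mathrm{err}_i(f_i)\le4\Delta$.

The algorithm uses $TN_0$ samples. Each update computes a new function from earlier ones in $O(1)$ operations. So the functions of one repetition form a straight-line program of length $O(nT)$, and all the $f_i$ can be evaluated at a point in time $O(RnT)$. Each round of a repetition considers $O(n^4)$ averages, so the total time is $O(RTN_0(n^4+nT))$. ∎

## 4 Recovering coupling matrices

If $x$ is drawn from $P$, then by Proposition 1 and Lemma 1 the matrix $(\partial_jf_i(x))_{ij}$ is a noisy copy of $\mathbf J$ outside a few rows. This section recovers $\mathbf J$ from such copies when they are mixed with arbitrary matrices. We control each entry separately, and the errors in different entries may be dependent.

The input consists of matrices $\mathbf Y^1,\dots,\mathbf Y^N\in\mathbb R^{n\times n}$ and parameters $\alpha,\epsilon\in(0,1)$ and $M\ge1$. We set $\tau:=\alpha\epsilon/50$.

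**Proposition 2.** *Algorithm 3 partitions $[N]$ into clusters of size at least $\alpha N/8$, and returns a matrix $\widehat{\mathbf J}^C$ for each cluster $C$. It runs in time $O(\alpha^{-1}n^2N\log(2N))$.*

*Suppose that $I\subseteq[N]$ has $|I|\ge\alpha N/2$, that $B\subseteq[n]$ has $|B|\le m_0$, and that for some $\beta\le\alpha^2/64$,*

$$\left|\{s\in I:|\mathbf Y^s_{ij}-\mathbf J_{ij}|>\tau\}\right|\le\beta N\quad\text{for all }i\notin B\text{ and }j\in[n].\tag{4.1}$$

*Then with probability at least $1-8m_0/(\alpha M)$, some cluster $C$ satisfies both of the following.*

1. *$|I\setminus C|\le8\beta N/\alpha$.*
2. *$\widehat{\mathbf J}^C$ is $\epsilon$-correct for $\mathbf J$ at all but $m_0+M$ vertices.*

The algorithm splits a cluster only at a threshold that has many points on each side and few points nearby.

**Definition 2.** A *cut* of $C\subseteq[N]$ at vertex $i$ is a pair $(j,u)\in[n]\times\mathbb R$ with two properties. Both $\{s\in C:\mathbf Y^s_{ij}\le u\}$ and $\{s\in C:\mathbf Y^s_{ij}>u\}$ have size at least $\alpha N/8$. At most $\alpha N/8$ indices $s\in C$ have $|\mathbf Y^s_{ij}-u|\le2\tau$.

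A cut at a vertex of $B$ could divide $I$, and $B$ is unknown. We therefore split only when many vertices have cuts, and choose among them at random.

> **Algorithm 3:** $\mathsf{Cluster}(C)$, first called with $C=[N]$
>
> 1. If $C$ has a cut at $M$ or more vertices, pick one of these vertices uniformly at random. Split $C$ along any cut at that vertex, and recurse on both parts.
> 2. Otherwise, output $C$ and the entrywise median $\widehat{\mathbf J}^C$ of $\{\mathbf Y^s\}_{s\in C}$.

*Proof of Proposition 2.* Both parts of a split have size at least $\alpha N/8$, so there are fewer than $8/\alpha$ splits. For given $(i,j)$, we can search for a cut by sorting the values $\mathbf Y^s_{ij}$ and $\mathbf Y^s_{ij}\pm2\tau$ and sweeping through them. This proves the claims about size and time.

For the first conclusion, follow the path of the recursion that always enters the part containing more of $I$. Each split on this path uses a vertex of $B$ with conditional probability at most $m_0/M$. So with probability at least $1-8m_0/(\alpha M)$, none does. Assume this event.

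We claim that each split on the path loses at most $\beta N$ members of $I$. If this holds for the earlier splits, then the current set $C$ has

$$|I\cap C|\ge\frac{\alpha N}2-\frac{8\beta N}\alpha\ge\frac{3\alpha N}8.$$

By (4.1), it follows that

$$\left|\{s\in I\cap C:|\mathbf Y^s_{ij}-\mathbf J_{ij}|\le\tau\}\right|>\frac{\alpha N}8\quad\text{for all }i\notin B\text{ and }j\in[n].\tag{4.2}$$

Let $(j,u)$ be the chosen cut, at a vertex $i\notin B$. If $|u-\mathbf J_{ij}|\le\tau$, then all the values counted in (4.2) lie within $2\tau$ of $u$, contrary to Definition 2. So $|u-\mathbf J_{ij}|>\tau$, and these values all lie on one side of $u$. By (4.1), the other side contains at most $\beta N$ members of $I$. This proves the claim and the first conclusion.

Let $C$ be the cluster at the end of the path. It also satisfies (4.2), and it has cuts at fewer than $M$ vertices. Take $i\notin B$ at which $C$ has no cut, and suppose $\widehat{\mathbf J}^C_{ij}>\mathbf J_{ij}+\epsilon$ for some $j$. Consider the thresholds

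$$u_l:=\mathbf J_{ij}+2\tau+5\tau l,\qquad0\le l<\lceil8/\alpha\rceil.$$

Each lies in $(\mathbf J_{ij}+\tau,\mathbf J_{ij}+\epsilon)$, since $42\tau/\alpha<\epsilon$. By (4.2), each has at least $\alpha N/8$ values below it. Each is also below the median, so it has at least $|C|/2\ge\alpha N/8$ values above it. The windows $[u_l-2\tau,u_l+2\tau]$ are disjoint, so one of them contains at most $\alpha N/8$ values. This gives a cut at $i$, a contradiction.

The case $\widehat{\mathbf J}^C_{ij}<\mathbf J_{ij}-\epsilon$ is symmetric. This proves the second conclusion. ∎

## 5 Mixture learning algorithms

Given $\lambda\ge1$ and $\alpha,\epsilon,\delta\in(0,1)$, let $L:=e^\lambda/(\alpha\epsilon\delta)$ and set

$$\delta':=\frac{\alpha\delta}4,\quad\xi:=\frac{e^{-4\lambda}\epsilon^2}{10},\quad\beta:=\frac{\alpha^3\xi}{48\lambda},\quad\tau:=\frac{\alpha\epsilon}{50},\quad\Delta:=\frac{e^{-2\lambda}\beta\tau^2}8.$$

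With $m_0$ as in (3.1), and a sufficiently large universal constant $c_1$, set

$$M:=\left\lceil\frac{8m_0}{\alpha\delta'}\right\rceil,\qquad m:=\lceil m_0\rceil+M,\qquad N:=\left\lceil c_1\beta^{-2}\log\frac n{\delta'}\right\rceil.$$

Then $\beta\le\alpha^2/64$, $m=\mathrm{poly}(L)$, and $N=\mathrm{poly}(L)\log n$.

### 5.1 Main result

> **Algorithm 4:** $\mathsf{PartialLearn}(\lambda,\alpha,\epsilon,\delta)$
>
> 1. Compute $(f_1,\dots,f_n)\leftarrow\mathsf{LearnFields}(\lambda,\alpha,\Delta,\delta')$.
> 2. Draw fresh samples $x^1,\dots,x^N$ from $D$, and set $\mathbf Y^s_{ij}\leftarrow\partial_jf_i(x^s)$.
> 3. Return the clusters and matrices produced by $\mathsf{Cluster}([N])$.

**Theorem 4.** *Let $D=wP+(1-w)Q$, where $w\ge\alpha$, $P$ is a width-$\lambda$ Ising model with couplings $\mathbf J$, and $Q$ is any distribution on $\{\pm1\}^n$. Algorithm 4 uses $\mathrm{poly}(L)\log n$ samples and $\mathrm{poly}(L)\,n^4\log^2n$ time, and returns at most $8/\alpha$ matrices. With probability at least $1-\frac34\alpha\delta$, one of them is $\epsilon$-correct for $\mathbf J$ at all but $m=\mathrm{poly}(L)$ vertices.*

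*In particular, for a mixture of width-$\lambda$ Ising models, with probability at least $1-\delta$ this holds for all components of weight at least $\alpha$ simultaneously.*

*Proof.* By Proposition 1, except with probability $\delta'$ there is a set $B$ of size at most $m_0$ outside which $\mathrm{err}_i(f_i)\le4\Delta$. Condition on such predictors. For $i\notin B$ and any $j$, apply part 2 of Lemma 1 to $f_i-a_i$. By Markov's inequality,

$$\Pr_{x\sim P}\left[|\partial_jf_i(x)-\mathbf J_{ij}|>\tau\right]\le\frac{4e^{2\lambda}\Delta}{\tau^2}=\frac\beta2.$$

View each $x^s$ as drawn from $P$ with probability $w$, and from $Q$ otherwise. Let $I$ index the samples drawn from $P$. By Hoeffding's inequality, (4.1) and

$$\left|\frac{|I|}N-w\right|\le\beta\tag{5.1}$$

both hold except with probability $n^2e^{-N\beta^2/2}+2e^{-2N\beta^2}\le\delta'$. In particular $|I|\ge\alpha N/2$. Proposition 2 now applies, and fails with probability at most $8m_0/(\alpha M)\le\delta'$. The total failure probability is at most $3\delta'=\frac34\alpha\delta$. A mixture has at most $1/\alpha$ components of weight at least $\alpha$, so the last statement follows by a union bound.

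Computing each $\mathbf Y^s$ takes $2n$ evaluations of the family of predictors. The sample and time bounds then follow from Propositions 1 and 2. ∎

### 5.2 Recovering the exceptional vertices

> **Algorithm 5:** $\mathsf{Learn}(\lambda,\alpha,\epsilon,\delta)$
>
> 1. Run Algorithm 4.
> 2. For each cluster $C$ and vertex $i$, find $v$ that minimizes $\widehat{\mathbb E}_C\ell_v$ over $\|v\|_1\le\lambda$, up to additive error $\xi$. Set $\widetilde{\mathbf J}^C_{ij}\leftarrow v_j$ for $j\ne i$, and $\widetilde{\mathbf J}^C_{ii}\leftarrow0$.
> 3. Return the pairs $(|C|/N,\widetilde{\mathbf J}^C)$.

**Theorem 5.** *Let $D=\sum_{a\in[k]}w_aP_a$ be a $(2m+1,3\epsilon)$-separated mixture of width-$\lambda$ Ising models, with all $w_a\ge\alpha$. With probability at least $1-\delta$, Algorithm 5 finds exactly $k$ clusters, which can be labeled $C_1,\dots,C_k$ so that*

$$\left|\frac{|C_a|}N-w_a\right|\le\epsilon\quad\text{and}\quad\max_{i,j}\left|\widetilde{\mathbf J}^{C_a}_{ij}-\mathbf J^a_{ij}\right|\le\epsilon\quad\text{for all }a\in[k].$$

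*It uses $\mathrm{poly}(L)\log n$ samples and $\mathrm{poly}(L)\,n^4\log^2n$ time.*

*Proof.* Let $I_a\subseteq[N]$ index the samples drawn from $P_a$. By the proof of Theorem 4, the following hold except with probability $3\delta'$. The set $I_a$ satisfies (5.1). Some cluster $C_a$ has $|I_a\setminus C_a|\le8\beta N/\alpha$, and $\widehat{\mathbf J}^{C_a}$ is $\epsilon$-correct for $\mathbf J^a$ at all but $m$ vertices.

Given the labels, the samples in $I_a$ are independent draws from $P_a$. Apply Fact 2 at each vertex, using $|I_a|\ge\alpha N/2$. Except with a further probability $\delta'$, every vertex satisfies

$$\sup_{\|v\|_1\le\lambda}\left|\widehat{\mathbb E}_{I_a}\ell_v-\mathbb E_{P_a}\ell_v\right|\le\xi.\tag{5.2}$$

Since $k\le1/\alpha$, all of these events hold for all $a$ with probability at least $1-\delta$. Assume that they do.

We first show that the clusters are nearly pure. If $C_a=C_b$ with $a\ne b$, then $\mathbf J^a$ and $\mathbf J^b$ agree to within $2\epsilon$ on all but $2m$ rows. This contradicts separation, so the $C_a$ are distinct. Hence

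$$|C_a\triangle I_a|\le\sum_b|I_b\setminus C_b|\le\frac{8\beta N}{\alpha^2}.$$

Any additional cluster would be contained in $\bigcup_b(I_b\setminus C_b)$. That set has fewer than $\alpha N/8$ elements, so there is no such cluster. By (5.1), each weight is estimated to within $\beta+8\beta/\alpha^2\le\epsilon$.

We next bound the regression error. The uniform distributions on $C_a$ and $I_a$ have total variation distance at most $|C_a\triangle I_a|/|I_a|\le16\beta/\alpha^3$. Since $\ell_v\in[0,3\lambda]$, the two empirical losses differ by at most $48\lambda\beta/\alpha^3=\xi$. With (5.2), this gives $|\widehat{\mathbb E}_{C_a}\ell_v-\mathbb E_{P_a}\ell_v|\le2\xi$ for all feasible $v$.

Fix a vertex $i$. Let $v^\star$ be the feasible vector for which $u^\star:=u_{v^\star}$ is the local field of $P_a$ at $i$. The computed $v$ satisfies $\mathbb E_{P_a}[\ell_v-\ell_{v^\star}]\le5\xi$. Write $\ell_v=\log(2\cosh u_v)-x_iu_v$, and recall that $(\log\cosh)''\ge e^{-2\lambda}$ on $[-\lambda,\lambda]$. By parts 1 and 2 of Lemma 1, for every $j\ne i$,

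$$\begin{aligned}5\xi&\ge\mathbb E_{P_a}\left[\log\cosh u_v-\log\cosh u^\star-\tanh(u^\star)(u_v-u^\star)\right]\\&\ge\frac{e^{-2\lambda}}2\mathbb E_{P_a}\left[(u_v-u^\star)^2\right]\ge\frac{e^{-4\lambda}}2\left(v_j-\mathbf J^a_{ij}\right)^2.\end{aligned}$$

By the choice of $\xi$, we get $|v_j-\mathbf J^a_{ij}|\le\epsilon$.

Each regression minimizes a convex function over an $\ell_1$ ball, and its gradient has entries bounded by 2. Mirror descent solves it in $O(\lambda^2\xi^{-2}\log n)$ iterations, each of cost $O(nN)$. This is within the stated time. ∎

## Appendix A. A statistical query lower bound

An SQ algorithm with tolerance $\sigma$ submits functions $\phi:\{\pm1\}^n\to[-1,1]$. For each, it receives an arbitrary number within $\sigma$ of $\mathbb E_D\phi$.

**Theorem 6.** *Fix an integer $d\ge1$. Let $s$ be sufficiently large in terms of $d$, and let $n\ge36s^2$. For some $k\in[4s^d,8s^d]$, there is a family of equal-weight, $(s/2,2)$-separated mixtures of $k$ width-1 Ising models with the following properties.*

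1. *In each mixture, all components have couplings $\pm1$ on a common matching of $s$ edges, and zero elsewhere.*
2. *Suppose an algorithm makes at most $n^{d/4}$ queries of tolerance $n^{-d/4}$, and outputs at most $n/(100s)$ matrices. Then for some mixture in the family and some valid oracle, with probability at least $0.9$, no output is $\frac13$-correct for any component at any of the $2s$ matched vertices.*

*Proof.* Let $b=\lceil d\log_2s\rceil+2$ and $k=2^b$. Choose $c_1,\dots,c_s\in\mathbb F_2^b$ such that:

- no nonempty subfamily of at most $d$ of them sums to zero;
- every nonzero $z\in\mathbb F_2^b$ has $\langle z,c_l\rangle=1$ for at least $s/4$ indices $l$.

Uniformly random vectors violate the first condition with probability at most $s^d2^{-b}\le\frac14$. They violate the second with probability at most $ke^{-s/8}<\frac12$. So such vectors exist.

For a sequence $\mathcal M$ of $s$ disjoint edges $\{i_l,j_l\}$ and for $z\in\mathbb F_2^b$, let $P_z$ have no external field and coupling $(-1)^{\langle z,c_l\rangle}$ on edge $l$. That is,

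$$P_z(x)=2^{-n}\prod_{l=1}^s\left(1+(-1)^{\langle z,c_l\rangle}\tanh(1)\,x_{i_l}x_{j_l}\right).$$

Let $D_{\mathcal M}$ be the average of $P_z$ over $z$. Two components have opposite signs on at least $s/4$ edges, which gives the separation. For $F\subseteq[s]$, let $V(F)$ be the set of endpoints of the edges indexed by $F$. Averaging over $z$ gives

$$D_{\mathcal M}(x)=2^{-n}\sum_{F:\,\sum_{l\in F}c_l=0}\tanh(1)^{|F|}\prod_{i\in V(F)}x_i.$$

Every nonempty $F$ in this sum has $|F|>d$.

Draw $\mathcal M$ uniformly at random, and fix a query $\phi$ with Fourier coefficients $\hat\phi$. If $|F|=t$, then $V(F)$ is a uniform set of size $2t$. Parseval's identity gives $\mathbb E|\hat\phi(V(F))|\le\binom n{2t}^{-1/2}\le(2t/n)^t$. Since $2es\le\sqrt n$,

$$\mathbb E_{\mathcal M}\left|\mathbb E_{D_{\mathcal M}}\phi-\hat\phi(\emptyset)\right|\le\sum_{t>d}\binom st\left(\frac{2t}n\right)^t\le\sum_{t>d}\left(\frac{2es}n\right)^t\le2n^{-(d+1)/2}.$$

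Consider the oracle that answers $\hat\phi(\emptyset)$ whenever this is valid, and answers exactly otherwise. Fix the algorithm's coins, and consider the execution in which every answer is $\hat\phi(\emptyset)$. Its queries and outputs do not depend on $\mathcal M$. By Markov's inequality and a union bound, the real execution differs from it with probability at most $2n^{-1/2}\le0.06$.

Each row of a matrix is within $\frac13$ of at most one signed standard basis vector, in the maximum norm. So each output identifies at most $n$ candidate edges, and it can be correct at a matched vertex only if one of them lies in $\mathcal M$. A fixed edge lies in $\mathcal M$ with probability $s/\binom n2$. Over all outputs, this has probability at most

$$\frac n{100s}\cdot n\cdot\frac s{\binom n2}\le0.04.$$

The success probability, averaged over $\mathcal M$ and the coins, is therefore at most $0.1$. Some $\mathcal M$ does at least as badly. ∎

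To deduce Theorem 3, suppose an algorithm uses $(nk)^c$ queries of tolerance $(nk)^{-c}$ and outputs at most $8k$ matrices. Take an integer $d\ge\max(8c,1)$ and $n=800ks$, and let $s$ grow. Since $k\le n$, Theorem 6 applies. The algorithm then fails at $2s=\Omega(k^{1/d})$ vertices, on a mixture that is $(\Omega(k^{1/d}),2)$-separated. For large $k$, this rules out both a $k^{o(1)}$ bound on the exceptions and complete recovery under $k^{o(1)}$ separation.
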